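# CENTERING BEFORE AVERAGING: A SHORT PROOF OF DYNAMIC-MASK CONVERGENCE IN MODEL-HETEROGENEOUS FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In model-heterogeneous federated learning, each client trains a masked copy of a shared model, so the objective moves whenever the masks do. The main theorem of the FedESO paper bounds the average squared gradient by $O(\sqrt{(1+V_T)/T})$, where $V_T$ measures this movement over $T$ rounds. Its proof, like the standard analyses of federated averaging on heterogeneous data, depends on a separate estimate of client drift. We give a self-contained proof that needs no drift lemma. We center each local gradient and complete the square before averaging over clients. One negative square then absorbs both the drift and the second-order cost of the server step. The descent argument is a four-line calculation, and it proves the full theorem with explicit constants.

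## 1 INTRODUCTION

Federated averaging (FedAvg) alternates between local stochastic gradient steps and averaging at a server (McMahan et al., 2017). In model-heterogeneous federated learning (MH-FL), a mask restricts each client to a submodel that it can afford to train. FedESO (Anonymous, 2026) learns these masks during training. Its Theorem 1 shows that the weights approach stationarity on average if the mask changes raise the objective by a sublinear total amount.

The mask changes only add a term to a telescoping sum. The real work is to prove descent within one round, while the clients move away from the server model. Existing analyses do this by first estimating the *client drift*. One approach unrolls a recursion over the local steps (Karimireddy et al., 2020; Reddi et al., 2021; Yang et al., 2021). Another bounds the total drift in terms of itself and solves the resulting inequality (Khaled et al., 2019; Wang et al., 2020). The FedESO proof quotes such an estimate, and a second one for the server step, without deriving either.

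When all clients have the same objective, there is a shorter route. The descent inequality then contains negative squared local gradients, which absorb the drift directly. This argument of Zhou and Cong (2018) is the closest predecessor of ours. Related inequalities appear in Lian et al. (2015) and Fradin et al. (2025, Lemma C.1).

We show that the shorter route also works for heterogeneous clients once the local gradients are centered. The centered vector is the familiar corrected gradient of SVRG (Johnson and Zhang, 2013), DANE (Shamir et al., 2014) and SCAFFOLD (Karimireddy et al., 2020). The last of these also interprets heterogeneity as variance across clients. Those methods use the correction to change the algorithm, whereas we use it only to analyze the unchanged one. We know of no earlier use of it to remove the drift lemma from the analysis of FedAvg.

We make two contributions. **A proof without a drift lemma.** One-round descent follows from orthogonality, Cauchy–Schwarz and one completed square. **The theorem at full strength.** We recover the bound, the rate and the stabilization corollary. We assume neither bounded gradients nor independent noise across clients.

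## 2 BACKGROUND AND MOTIVATION

### 2.1 PROBLEM FORMULATION

Client $i\in[N]$ has a loss $F_i:\mathbb R^d\to\mathbb R$. In round $t$ it receives a mask $M_t^{(i)}\in\{0,1\}^d$, and we write $M_t=(M_t^{(i)})_{i\in[N]}$. The objectives of that round are

$$F_{i,t}(w):=F_i(w\odot M_t^{(i)}),\qquad F_t(w):=F(w,M_t):=\frac1N\sum_{i=1}^N F_{i,t}(w).\tag{1}$$

Each client takes $K_w$ steps with learning rate $\eta_w$ and stochastic gradients $g_{t,k}^{(i)}$, after which the server averages:

$$w_{t,0}^{(i)}=w_t,\qquad w_{t,k+1}^{(i)}=w_{t,k}^{(i)}-\eta_w g_{t,k}^{(i)},\qquad w_{t+1}=\frac1N\sum_{i=1}^N w_{t,K_w}^{(i)}.\tag{2}$$

This is the iteration analyzed in Anonymous (2026, Eqs. 25–28). The initial $w_0$ and $M_0$ are fixed. Later masks may be random and may depend on the whole past, so the rule by which FedESO selects them plays no further role.

### 2.2 MOTIVATION

Let $G=\nabla F_t(w_t)$. Nonconvex descent proofs commonly treat the first-order term through the identity

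$$-2\langle G,v\rangle=-\|G\|^2-\|v\|^2+\|v-G\|^2.\tag{3}$$

The choice of $v$ determines how much work remains.

The usual choice is the *average* of all local gradients in the round. The error $\|v-G\|^2$ is then controlled by the individual clients' displacements. However, $\|v\|^2$ can be small while those displacements are large, because clients can move in opposite directions. The displacements are therefore estimated in a separate lemma.

For identical clients, one can instead take $v$ to be a *single* local gradient and average afterwards. This keeps a negative square for every local step. For heterogeneous clients, however, $\|v-G\|^2$ is nonzero even before any step is taken. Bounding it by the heterogeneity assumption leaves an error that does not vanish with the learning rate.

## 3 CENTERING BEFORE AVERAGING

**Overview.** We combine the advantages of both choices. For a local iterate $x$ of client $i$, we apply Eq. 3 to

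$$u:=\nabla F_{i,t}(x)-\nabla F_{i,t}(w_t)+G.\tag{4}$$

**Heterogeneity becomes noise.** For a uniformly random client, the stochastic gradient $g$ at $x$ differs from $u$ by a centered vector of bounded variance. Replacing $g$ by $u$ therefore leaves the expected first-order term unchanged.

**One square absorbs both errors.** The difference $u-G$ compares the same client's gradient at two points, so it contains no heterogeneity term. In mean square, both $u-G$ and the server step are at most small multiples of $\mathbb E\|g\|^2$. Up to the noise variance, the term $-\mathbb E\|u\|^2$ from Eq. 3 cancels them. We never need to find out how large $\mathbb E\|g\|^2$ is.

## 4 CONVERGENCE ANALYSIS

We use the hypotheses of Anonymous (2026). The client objectives are $L$-smooth, the stochastic gradients are unbiased with variance at most $\sigma^2$, and the heterogeneity is at most $\zeta^2$. In addition, $F_t\ge F_{\inf}$ and $F_{t+1}-F_t\le\rho_t$. The sum $V_T:=\sum_{t<T}\rho_t$ is a one-sided version of the variation budget of Besbes et al. (2015). Appendix A states the hypotheses formally and contains the entire proof.

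**Theorem 1** (Theorem 1 of Anonymous, 2026, with $c=1/2$ and $C=3$)**.** *Let Assumptions 1–4 hold, and let $0<\eta_wK_wL\le 1/3$. For every $T\ge1$,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F_t(w_t)\|^2\le\frac{2\,(F_0(w_0)-F_{\inf}+V_T)}{\eta_wK_wT}+3\eta_wK_wL(\sigma^2+\zeta^2).\tag{5}$$

*The choice $\eta_wK_wL=\frac13\min\{1,\sqrt{(1+V_T)/T}\}$ gives*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F_t(w_t)\|^2=O\!\left(\sqrt{\frac{1+V_T}{T}}\right),\tag{6}$$

*which tends to zero if $V_T=o(T)$.*

The guarantee for masks that eventually stop changing follows directly.

**Corollary 1** (Stabilized masks)**.** *Suppose also that $M_t=M_\star$ for all $t\ge T_s$, where $T_s$ is fixed, and take $\rho_t=0$ for these $t$. With the learning rate above and $T>T_s$,*

$$\frac1{T-T_s}\sum_{t=T_s}^{T-1}\mathbb E\|\nabla F(w_t,M_\star)\|^2=O\!\left(\frac1{\sqrt{T-T_s}}\right).\tag{7}$$

## 5 COMPARISON WITH EXISTING PROOFS

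Any one-round descent inequality for nonconvex FedAvg can be telescoped with the extra terms $\rho_t$. Table 1 therefore includes proofs written for a fixed objective.

Table 1: How nonconvex analyses treat client drift.

| Proof | Heterogeneous clients | Treatment of drift |
|---|---|---|
| Anonymous (2026) | Yes | Separate bound, quoted without proof |
| Karimireddy et al. (2020); Yang et al. (2021) | Yes | Separate bound, from a recursion over local steps |
| Wang et al. (2020) | Yes | Separate bound, from an inequality with drift on both sides |
| Wang et al. (2026) | Yes | Separate bound (their Lemma 6) |
| Zhou and Cong (2018) | No | Absorbed in the descent inequality |
| **This paper** | **Yes** | **Absorbed in the descent inequality** |

A drift lemma first expresses a displacement through the local gradients. It then splits those gradients into noise, drift, heterogeneity and global gradient, and solves for the drift under a step-size condition. Substituting the result into the descent inequality creates new multiples of $\|G\|^2$, which must be absorbed in turn. Of these steps we keep only the first, a Cauchy–Schwarz inequality that holds for every learning rate. The same inequality handles the server step. Neither of the two estimates quoted by Anonymous (2026, Eqs. 33 and 35) is used or reproved.

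Several of the cited works prove finer bounds than Eq. 5 or treat more general settings. Our saving does not depend on Eq. 5 being coarser: Appendix B.3 obtains the usual linear-speedup bound from the same cancellation.

## 6 CONCLUSION

The FedESO convergence theorem can be proved without a client-drift lemma. After centering, heterogeneity acts as additional gradient noise, and one negative square controls all remaining errors in a round. As in the original theorem, the variation $V_T$ enters as a hypothesis. We do not show that FedESO's mask updates make it sublinear.

## AI USE STATEMENT

An AI system derived the proofs and wrote this paper. The proofs have not been checked by a proof assistant.

## A APPENDIX: PROOF OF THEOREM 1

The following conditions hold almost surely, for all indices and all $w,w'$. Their constants are deterministic and are valid for whichever learning rate is used.

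**Assumption 1** (Smoothness)**.** $\|\nabla F_{i,t}(w)-\nabla F_{i,t}(w')\|\le L\|w-w'\|$.

**Assumption 2** (Noise)**.** The noise $\xi_{t,k}^{(i)}:=g_{t,k}^{(i)}-\nabla F_{i,t}(w_{t,k}^{(i)})$ has mean zero given $(w_t,w_{t,k}^{(i)},M_t)$, and $\mathbb E\|\xi_{t,k}^{(i)}\|^2\le\sigma^2$.

**Assumption 3** (Heterogeneity)**.** $\frac1N\sum_i\|\nabla F_{i,t}(w)-\nabla F_t(w)\|^2\le\zeta^2$.

**Assumption 4** (Variation)**.** $F_t(w)\ge F_{\inf}$ and $F_{t+1}(w)-F_t(w)\le\rho_t$, where $\rho_t\ge0$.

Anonymous (2026) leaves $w_t$ out of the conditioning in Assumption 2 but uses it implicitly in its Eq. 31. Appendix B.1 shows that leaving it out affects only the constants.

All expectations below are finite. There are finitely many masks, so the gradients grow at most linearly and the objectives at most quadratically, uniformly over masks. Each update therefore preserves square integrability.

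### A.1 LOCAL UPDATES

*Proof.* Put $\gamma=\eta_wK_w$ and $a=L\gamma\le1/3$, and fix a round $t$. Draw $(i,k)$ uniformly from $[N]\times\{0,\dots,K_w-1\}$, independently of the algorithm, and include this draw in $\mathbb E$. Write

$$x=w_{t,k}^{(i)},\qquad g=g_{t,k}^{(i)},\qquad G=\nabla F_t(w_t),\qquad u=\nabla F_{i,t}(x)-\nabla F_{i,t}(w_t)+G.$$

Then $g-u=\xi+h$, where $\xi=\xi_{t,k}^{(i)}$ and $h=\nabla F_{i,t}(w_t)-G$.

The vector $\xi$ has mean zero given $(i,k,x,w_t,M_t)$, and these variables determine $h$ and $G$. Since $i$ is uniform, $h$ has mean zero given $(w_t,M_t)$, and these variables determine $G$. Thus $\xi$, $h$ and $G$ are pairwise orthogonal in expectation, and Assumptions 2 and 3 give

$$\mathbb E\langle G,g\rangle=\mathbb E\langle G,u\rangle,\qquad \mathbb E\|g-u\|^2\le\sigma^2+\zeta^2.\tag{8}$$

By Eq. 2, $w_{t+1}-w_t$ is the mean of $-\gamma g$ over $(i,k)$, and $x-w_t=-\eta_w\sum_{l<k}g_{t,l}^{(i)}$. Cauchy–Schwarz therefore gives

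$$\mathbb E\|w_{t+1}-w_t\|^2\le\gamma^2\,\mathbb E\|g\|^2,\qquad \mathbb E\|x-w_t\|^2\le\eta_w^2K_w\,\mathbb E\sum_{l<K_w}\|g_{t,l}^{(i)}\|^2=\gamma^2\,\mathbb E\|g\|^2.\tag{9}$$

### A.2 ONE-ROUND DESCENT

A function $f$ with $L$-Lipschitz gradient satisfies $f(y)-f(w)\le\langle\nabla f(w),y-w\rangle+\frac L2\|y-w\|^2$ (Nesterov, 2004, Lemma 1.2.3). Applying this to $F_t$, we obtain

$$\begin{aligned}
\frac2\gamma\,\mathbb E\big[F_t(w_{t+1})-F_t(w_t)\big]
&\le\mathbb E\big[-2\langle G,u\rangle+a\|g\|^2\big]\\
&=\mathbb E\big[-\|G\|^2-\|u\|^2+\|u-G\|^2+a\|g\|^2\big]\\
&\le\mathbb E\big[-\|G\|^2-\|u\|^2+(a^2+a)\|g\|^2\big]\\
&\le-\mathbb E\|G\|^2+3a(\sigma^2+\zeta^2).
\end{aligned}\tag{10}$$

The first line uses $\mathbb E\langle G,w_{t+1}-w_t\rangle=-\gamma\,\mathbb E\langle G,g\rangle$ with Eqs. 8 and 9. The second is Eq. 3. The third uses $\|u-G\|\le L\|x-w_t\|$ and Eq. 9. The fourth uses $\|g\|^2\le2\|u\|^2+2\|g-u\|^2$, the inequalities $2(a^2+a)\le3a\le1$, and Eq. 8.

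### A.3 SUMMING OVER CHANGING OBJECTIVES

The rest is the usual telescoping argument (Ghadimi and Lan, 2013), with the variation included as in Anonymous (2026). Since $F_t(w_{t+1})\ge F_{t+1}(w_{t+1})-\rho_t$, Eq. 10 gives

$$\mathbb E\|\nabla F_t(w_t)\|^2\le\frac2\gamma\Big(\mathbb EF_t(w_t)-\mathbb EF_{t+1}(w_{t+1})+\rho_t\Big)+3a(\sigma^2+\zeta^2).$$

Averaging over $t<T$ and using $F_T\ge F_{\inf}$ proves Eq. 5.

For Eq. 6, let $D=F_0(w_0)-F_{\inf}$ and $r=(1+V_T)/T$. If $r\le1$, then $a=\sqrt r/3$. Since $D+V_T\le(1+D)rT$, the right side of Eq. 5 is at most $\big(6L(1+D)+\sigma^2+\zeta^2\big)\sqrt r$.

If $r>1$, then $a=1/3$ and a constant bound suffices. Let $R\ge0$ be the largest finite value of $\sup_w[F(w,M')-F(w,M)]$ over the finitely many pairs $(M,M')$. By Assumption 4, the supremum is finite for $(M_t,M_{t+1})$, so that assumption also holds with every $\rho_t$ replaced by $R$. Eq. 5 then gives the bound $6L(D+R)+\sigma^2+\zeta^2$. ∎

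*Proof of Corollary 1.* Here $V_T=V_{T_s}$, so Eq. 6 gives $\sum_{t<T}\mathbb E\|\nabla F_t(w_t)\|^2=O(\sqrt T)$. Drop the first $T_s$ terms, divide by $T-T_s$, and use $T\le(T_s+1)(T-T_s)$. ∎

## B APPENDIX: VARIANTS OF THE HYPOTHESES

We keep the notation of Appendix A, which does not depend on this section.

### B.1 WEAKER CONDITIONING

Suppose that $\xi_{t,k}^{(i)}$ has mean zero given only $(w_{t,k}^{(i)},M_t)$, exactly as printed in Anonymous (2026). We still have $\mathbb E\langle\nabla F_t(x),\xi\rangle=0$ and $\mathbb E\langle G,h\rangle=0$. By smoothness, Cauchy–Schwarz and Eq. 9,

$$2\,|\mathbb E\langle G,g-u\rangle|=2\,|\mathbb E\langle G-\nabla F_t(x),\xi\rangle|\le2a\sigma\sqrt{\mathbb E\|g\|^2}\le a\,\mathbb E\|g\|^2+a\sigma^2.$$

Also $\mathbb E\|g-u\|^2\le2(\sigma^2+\zeta^2)$. With these two bounds in place of Eq. 8, the third line of Eq. 10 becomes

$$\mathbb E\big[-\|G\|^2-\|u\|^2+(a^2+2a)\|g\|^2\big]+a\sigma^2.$$

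For $a\le1/5$ we have $2(a^2+2a)\le\frac92a\le1$, so this is at most $-\mathbb E\|G\|^2+10a(\sigma^2+\zeta^2)$. Appendix A.3 now proves Theorem 1 with $c=1/2$ and $C=10$, and with $1/5$ in place of $1/3$.

### B.2 CLIENT SAMPLING

Suppose the server averages over a uniformly random subset of clients of fixed nonzero size. As is customary (e.g., Wang et al., 2026), define the local runs for all clients, and let the subset be independent of these runs and of the past.

Given the runs, the mean server step equals the full-participation step. By convexity, its mean squared norm is at most $\gamma^2$ times the average of $\|g_{t,k}^{(i)}\|^2$ over all $(i,k)$. Eq. 10 uses only these two properties of the server step, so Theorem 1 holds with the same constants.

### B.3 LINEAR SPEEDUP

Return to full participation. Suppose in addition that the $NK_w$ noise vectors of a round are pairwise orthogonal in expectation, as they are for fresh independent minibatches. Substitute $g=u+h+\xi$ into the two displacements before applying Cauchy–Schwarz. The vectors $h$ sum to zero in the server step, so Eq. 9 is replaced by

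$$\mathbb E\|w_{t+1}-w_t\|^2\le2\gamma^2\Big(\mathbb E\|u\|^2+\frac{\sigma^2}{NK_w}\Big),\qquad \mathbb E\|x-w_t\|^2\le3\gamma^2\Big(\mathbb E\|u\|^2+\zeta^2+\frac{\sigma^2}{K_w}\Big).$$

These quantities enter Eq. 10 with weights $L/\gamma$ and $L^2$, respectively. The total coefficient of $\mathbb E\|u\|^2$ is then $-1+2a+3a^2$, which is nonpositive for $a\le1/3$. Telescoping gives

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F_t(w_t)\|^2\le\frac{2(D+V_T)}{\gamma T}+\frac{2a\sigma^2}{NK_w}+3a^2\Big(\zeta^2+\frac{\sigma^2}{K_w}\Big).$$

For $V_T=0$, this matches the bound of Yang et al. (2021, Theorem 1) with unit server learning rate, up to constants.
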